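# Stochastic Graph Exploration with Arbitrarily Small Budget Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic graph exploration, a strategy grows a connected subgraph from a source vertex. It pays an independent random cost for each edge that it probes, and gains the rewards of the vertices reached before its budget runs out. Earlier work measures how much extra budget is needed to gain a constant fraction of the optimal adaptive reward. We show that for efficiently computable adaptive strategies, any fixed positive fraction of the budget is enough, and zero is not. For every undirected graph with explicitly given finite cost distributions and every $\epsilon\in(0,1]$, we compute an adaptive strategy that uses $1+\epsilon$ times the budget and gains an $\Omega(\epsilon^4)$ fraction of the optimum. The running time is polynomial in the input length and $1/\epsilon$. Without augmentation, and with costs written in binary, no polynomial-time strategy achieves ratio $\log^{1-\delta}n$ for any fixed $\delta>0$, even on trees, unless NP has randomized quasi-polynomial-time algorithms.

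**Keywords:** Stochastic optimization · Graph exploration · Adaptive strategies · Hardness of approximation

## 1 Introduction

The links of a large network are often known long before the cost of using them. Anagnostopoulos, Cohen, Leonardi and Łącki [1] modeled this situation by the stochastic graph exploration problem, in which the cost of an edge is learned only by paying it. For general graphs and general costs, their strategies lose a logarithmic factor in the reward and also need a logarithmic factor more budget.

Cohen [5] argued that such an augmentation is too large to be useful and sought constant factors in both quantities. He obtained them for two classes of trees. On spiders, even an augmentation of $1+\epsilon$ suffices.

This raises the question of how little augmentation an efficient strategy needs on an arbitrary graph. A list of edges fixed in advance cannot extend the result for spiders even to caterpillars (Example 13), so we consider adaptive strategies. Their difficulty is computational. The state of an exploration includes the whole explored set, and the optimal strategy may return to any part of that set after seeing a cost. We show that with slightly more budget, polynomially many states suffice for a constant approximation. We also show that some extra budget is necessary.

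**Problem Definition.** An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices, a source $r$, rewards $R:V\to\mathbb{Q}_{\ge0}$, a budget $B>0$, and independent nonnegative edge costs $C(e)$. Each distribution is given as a finite list of rational values and probabilities.

Initially only $r$ is explored. A strategy repeatedly probes an edge with an explored endpoint, observes and pays its cost, and explores the other endpoint. It gains the reward of a newly explored vertex if the total cost is still within the budget. The process ends when the budget is exceeded or the strategy stops.

A *polynomial-time strategy* is a possibly randomized polynomial-time algorithm that chooses the next probe from the instance and the history. As in [1,5], it is *$(\alpha,\beta)$-approximate* if, with budget $\beta B$, its expected gain is at least $1/\alpha$ times that of the best adaptive strategy with budget $B$.

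### 1.1 Summary of Results and Techniques

**General Graphs.** For every $\epsilon\in(0,1]$ we give an $(O(\epsilon^{-4}),1+\epsilon)$-approximate strategy for all undirected graphs, in time polynomial in the input length and $1/\epsilon$ (Theorem 11). There is no restriction on the depth of the graph, the size of the costs or the range of the rewards. If only one vertex has a reward, the ratio is $O(1/\epsilon)$ and the graph may be directed (Corollary 5).

**No Augmentation.** For every fixed $\delta\in(0,1)$, no polynomial-time strategy is $(\log^{1-\delta}n,1)$-approximate on trees with binary-encoded costs, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$ (Theorem 12). Under this assumption, a fixed augmentation factor $\beta\ge1$ therefore admits a polynomial-time constant approximation if and only if $\beta>1$. We do not determine the best dependence on $\epsilon$. We also leave open the case of polynomially bounded integer costs without augmentation.

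**Our Techniques.** The linear program of [5] has an unbounded gap on general trees, so we bound the optimum by other means.

First, a potential function compares an exploration with a walk (Lemma 4). For each budget, take the best value of a walk starting at an explored vertex. This quantity can grow in expectation when an edge is probed, but its *integral over the budget* cannot.

Second, we cut the optimal run into short epochs. Each epoch consists of a nearly shortest path and a short forest, up to an error that is a small fraction of the optimum *for a slightly larger budget* (Lemma 6). The rewards near such paths are captured by a polynomial-size menu of routes, and a dynamic program chooses adaptively from this menu.

Finally, the optimum may jump by an arbitrary factor when the budget grows, so the error need not be small. We apply the analysis at an intermediate budget where there is no such jump. The increase of the optimum up to that budget pays for the smaller slack that remains.

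### 1.2 Related Work

The closest works are [1] and [5]. Let $R_{\max}$ be the largest reward. The authors of [1] prove an $\Omega(n)$ adaptivity gap without augmentation. They give non-adaptive strategies that are $(O(1),O(\log nR_{\max}))$-approximate on trees and $(O(\log nR_{\max}),O(\log nR_{\max}))$-approximate on graphs. They obtain constant ratios with augmentation $1+\epsilon$ when every cost is at most a logarithmic fraction of the budget. Their paper also studies the structure and complexity of adaptive strategies, and we claim no priority for the special case of trees in Theorem 11. Cohen [5] gives a $(24/\epsilon,1+\epsilon)$-approximate list for spiders, and constant guarantees for trees of bounded weighted depth. We know of no earlier constant ratio with augmentation $1+\epsilon$ for general graphs and unrestricted costs.

On stars the problem is stochastic knapsack, which has a constant approximation without augmentation [6] and an approximation scheme with it [3]. In stochastic orienteering [2,8], the travel costs are deterministic and the strategy follows a walk. The recursion in Corollary 5 is that of the on-time arrival problem [7].

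We borrow several ideas. The separation of small and large outcomes is familiar from [3]. Representing large outcomes by an additive edge weight is close to the minesweeper problem of [1]. Sampling a branch of the decision tree in advance is standard in stochastic probing [10]. Lemma 3 is a variant of the tree decomposition in [5], and Lemma 8 adapts the excess analysis of Blum et al. [4]. The choice of the intermediate budget is a point-picking argument of the kind used in geometric analysis.

Our hardness proof combines the gadget behind the gap example of [1] with the hardness of group Steiner tree [11]. A different reduction from that problem, for adaptive TSP with correlated demands, appears in [9].

## 2 Preliminaries

**Notations.** Every strategy gains $R(r)$, so we assume $R(r)=0$. Edge weights extend additively to edge sets, and to walks with multiplicity. The reward of a subgraph counts each vertex once. An edge set $H$ *hangs from* a vertex set $A$ if every component of $H$ meets $A$. We then write $A+H$ for $A\cup V(H)$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in Sections 2–4 are absolute.

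Probing an edge between two explored vertices is useless, so we assume it never happens. The probed edges then form a tree. The state is a pair $(S,z)$, where $S$ is the explored set and $z$ is the remaining budget. Let $\mathrm{OPT}(S,z)$ be the optimal expected reward gained outside $S$ from this state, and let $\mathrm{OPT}(z)=\mathrm{OPT}(\{r\},z)$.

**Steps.** It is convenient to let a strategy *step* along any edge out of an explored vertex, even repeatedly, paying a fresh independent cost each time. This gives it no additional power. If the other endpoint is unexplored, the edge has never been probed, and we probe it. Otherwise we only sample a cost and pretend to pay it. The explored set is the same, and the real cost is no larger.

**Rounding.** Assume that $1/\epsilon$ is an integer. Round all costs down to multiples of $\epsilon B/(2n)$ and make this the unit, so that $B=2n/\epsilon$. The optimum does not decrease, and the cost of any run changes by less than $n$. It therefore suffices to treat integer costs and to use the budget
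$$B'=B+n .$$

**Parameters.** Sections 3.2–4.2 concern fixed numbers $b,\Delta>0$ with $L=b/\Delta\ge4$. For a sufficiently large absolute constant $c$, put
$$K=\lceil c\log_2L\rceil\ge20,\qquad a=\frac{\Delta}{8K},\qquad D=\lfloor b/a\rfloor+1=O(KL).$$
A cost is *small* if it is at most $a$, and *large* otherwise. Let $p(e)=\Pr[C(e)\le a]$. Let $Y_e$ have the law of $C(e)$ conditioned on being small, with $Y_e=0$ if $p(e)=0$. Each edge receives three weights.

- The *size* $\mu(e)\le1$ is the least positive multiple of $1/n$ that is at least $\mathbb E[Y_e]/a$.
- The *hazard* $h(e)$ is a nonnegative multiple of $1/n$ with $e^{-h(e)}\le p(e)\le e^{-h(e)+2/n}$. It is $\infty$ if $p(e)=0$.
- The *length* is $\ell(e)=h(e)+\mu(e)$.

Distances refer to $\ell$. For a set $H$ of at most $n$ edges,
$$\Pr[\text{all costs in }H\text{ are small}]=O(e^{-h(H)}).\tag{1}$$

**Lemma 1.** *For vertex sets $A_1,\dots,A_k$, we have $\mathrm{OPT}(S\cup A_1\cup\dots\cup A_k,z)\le\sum_j\mathrm{OPT}(S\cup A_j,z)$.*

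*Proof.* Give each vertex of the union an index $j$ such that it lies in $S\cup A_j$. Run an optimal strategy from the union, and let each new vertex inherit the index of the vertex from which it is probed. A strategy starting from $S\cup A_j$ can perform the probes of index $j$ and sample the costs of the others. It gains all the new reward of index $j$. ∎

**Lemma 2.** *Let $Q$ be a fixed sequence of steps with finite hazard. With probability at least $e^{-h(Q)}/2$, all its costs are small and their sum is at most $2a\mu(Q)$. Consequently, if $Q$ can be executed from $S$, explores $A$, and has $\mu(Q)\le4K$, then*
$$\mathrm{OPT}(S\cup A,z)\le2e^{h(Q)}\,\mathrm{OPT}(S,z+\Delta).$$

*Proof.* All costs are small with probability at least $e^{-h(Q)}$. Given this, their sum has mean at most $a\mu(Q)$, and Markov's inequality applies. For the second claim, note that $2a\mu(Q)\le\Delta$. Execute $Q$ and then an optimal strategy for $(S\cup A,z)$. ∎

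**Lemma 3.** *The vertices of a rooted tree with nonnegative edge weights and total weight $w$ can be covered by subtrees $A_0,\dots,A_k$, with $k\le w$, so that each $A_j$ has weight less than $2$ and the path from the root to $A_j$ has weight at most $w-j$.*

*Proof.* While the remaining tree has weight at least $1$, take a lowest vertex $v$ whose subtree has weight at least $1$. A branch at $v$ is an edge to a child together with the child's subtree. If some branch has weight at least $1$, output the child's subtree and delete the branch. Otherwise, choose branches of total weight in $[1,2)$, output their union, and delete them, keeping $v$. At the end, output what remains.

Each deletion removes weight at least $1$. Hence $A_j$ lies in a tree that contains the root and has weight at most $w-j$. ∎

## 3 Bounding the Optimal Adaptive Policy

### 3.1 Explorations and Walks

In the next lemma, think of $N_j(v,z)$ as the value of an adaptive walk that starts at $v$ with budget $z$ and has $j$ moves left. The lemma also holds in directed graphs.

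**Lemma 4.** *For $0\le j\le n$, let $N_j:V\times\mathbb R\to\mathbb R_{\ge0}$ vanish for $z<0$ and be nondecreasing in $j$ and in $z$. Suppose that for every edge $(u,v)$ and every $j<n$,*
$$N_{j+1}(u,z)\ge\mathbb E\,N_j(v,z-C(u,v)).$$
*Let $(S,z)$ be the final state of any strategy that starts from $(\{r\},b)$. Then for every $\Delta>0$,*
$$\mathbb E\Big[\max_{v\in S}N_0(v,z+\Delta/2)\Big]\le\frac{2(b+\Delta)}{\Delta}\,N_n(r,b+\Delta).$$

*Proof.* At a state $(S,z)$, let $\mathrm{dep}(v)$ be the number of edges from $r$ to $v$ in the explored tree. Define
$$M(x)=\max_{v\in S}N_{n-\mathrm{dep}(v)}(v,x),\qquad \Phi=\int_{-\infty}^{z+\Delta}M(x)\,dx .$$

Suppose that the next probe is $(u,v)$, with cost $C$. Write $N(x)=N_{n-\mathrm{dep}(u)-1}(v,x)$ and $M_0(x)=\mathbb E\,N(x-C)$. The hypothesis gives $M_0\le M$, and monotonicity gives $M_0\le N$. Hence
$$\max\{M,N\}\le N+(M-M_0).$$
The expected new potential is therefore at most
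$$\mathbb E\int_{-\infty}^{z+\Delta-C}N+\mathbb E\int_{-\infty}^{z+\Delta-C}(M-M_0)
\;\le\;\int_{-\infty}^{z+\Delta}M_0+\int_{-\infty}^{z+\Delta}(M-M_0)=\Phi .$$

Thus $\Phi$ is a supermartingale over at most $n-1$ probes. Initially it is at most $(b+\Delta)N_n(r,b+\Delta)$. At the end it is at least $(\Delta/2)M(z+\Delta/2)$. ∎

**Corollary 5.** *If only one vertex $t$ has positive reward, an $(O(1/\epsilon),1+\epsilon)$-approximate strategy can be computed in time polynomial in the input length and $1/\epsilon$, even in a directed graph.*

*Proof.* Let $N_0(v,z)$ be the indicator that $v=t$ and $z\ge0$. Let $N_{j+1}(u,z)$ be the maximum of $N_j(u,z)$ and of $\mathbb E\,N_j(v,z-C(u,v))$ over the edges $(u,v)$. This recursion yields a walk that reaches $t$ within budget $B'$ with probability $N_n(r,B')$. Apply Lemma 4, with $b=B$ and $\Delta=n$, to an optimal strategy that stops on reaching $t$. ∎

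### 3.2 Epochs and Tight Paths

Fix an optimal strategy for budget $b$ whose choices are a deterministic function of the state. Divide its run into *epochs*. An epoch ends with the first probe that brings the cost of the epoch above $a$, or with the last probe of the run. There are at most $D$ epochs. The *body* of an epoch consists of all its probes except the last. All costs in the body are small.

Suppose an epoch starts with explored set $S$. Let $d_S(v)$ be the least hazard of a walk from $S$ to $v$ of size at most $3K$. A forest $P$ hanging from $S$ is *good* if
$$\mu(P)\le K,\qquad h(P)<\infty,\qquad h(P)\le d_S(v)+K\ \text{ for some }v\in S+P .$$
Otherwise it is *bad*. The empty forest is good. The *truncated strategy* follows the optimal one, but halts as soon as the probes of the current epoch all have small costs and form a bad forest.

We generate each epoch of the truncated strategy in two stages. First draw fresh values $Y_e$. Let $e_1,\dots,e_m$ be the probes that the epoch would make if these were the costs, and let $P_i=\{e_1,\dots,e_i\}$. Then, independently for each edge, keep $Y_e$ with probability $p(e)$, and otherwise replace it by a cost conditioned on being large. The actual epoch follows the list up to its first large cost, or to its end. By construction, $P_0,\dots,P_{m-1}$ are good.

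**Lemma 6.** *The truncated strategy has expected gain at least $\mathrm{OPT}(b)-\mathrm{OPT}(b+\Delta)/32$.*

*Proof.* Condition on an epoch starting at $(S,z)$, and write $P=P_m$. Truncation can occur only if $P$ is bad and has finite hazard. In that case, by (1), the expected loss given the values $Y_e$ is
$$O(e^{-h(P)})\,\mathrm{OPT}(S+P,z).\tag{2}$$

Suppose first that $\mu(P)>K$. Since $P_{m-1}$ is good, $\mu(P)\le K+1$. By Lemma 2, expression (2) is $O(\mathrm{OPT}(S,z+\Delta))$. This case is unlikely. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{i\le k}\big(\bar y(e_i)/2-Y_{e_i}/a\big)\Big),\qquad\text{where }\bar y(e)=\mathbb E[Y_e]/a,$$
is a supermartingale in $k$. At the stopping time $m$ we have $\sum_iY_{e_i}\le2a$, while $\mu(P)>K$ implies $\sum_i\bar y(e_i)>K-1$. So this case has probability $O(e^{-K/2})$.

Otherwise $\mu(P)\le K$, and $d_S(v)<h(P)-K$ for every $v\in S+P$. Contract $S$ to a root and apply Lemma 3 to $P$ with weights $h$. The top vertex $v_j$ of $A_j$ satisfies
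$$d_S(v_j)\le h(P)-\max\{j,K\}.$$
A walk attaining $d_S(v_j)$, followed by the edges of $A_j$, has size at most $4K$ and hazard at most $d_S(v_j)+2$. By Lemmas 1 and 2, expression (2) is at most
$$O\Big(\sum_{j\ge0}e^{-\max\{j,K\}}\Big)\mathrm{OPT}(S,z+\Delta)=O(Ke^{-K})\,\mathrm{OPT}(S,z+\Delta).$$

The expected loss in the epoch is thus $O(e^{-K/2})\,\mathrm{OPT}(S,z+\Delta)$. A strategy with budget $b+\Delta$ can follow the truncated one until this epoch starts and then continue optimally. So the unconditional expected loss is $O(e^{-K/2})\,\mathrm{OPT}(b+\Delta)$ per epoch. Summing over the epochs gives the factor $O(KLe^{-K/2})$, which is at most $1/32$ when $c$ is large enough. ∎

Call a path $\sigma$ *tight* if $\mu(\sigma)\le K$, $h(\sigma)<\infty$, and every walk with the same endpoints and size at most $3K$ has hazard at least $h(\sigma)-K$. A single vertex is a tight path.

In an epoch, choose a vertex $v$ witnessing that $P_{m-1}$ is good. The *spine* $\sigma$ of the epoch is the path in $P_{m-1}$ from $S$ to $v$, and its *side forest* is $F=P_{m-1}\setminus\sigma$. Both are determined in the first stage. We have
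$$d_S(v)\le h(\sigma)\le h(P_{m-1})\le d_S(v)+K .$$
It follows that
$$\sigma\text{ is tight},\qquad h(F)\le K,\qquad\ell(F)\le2K.\tag{3}$$

### 3.3 Where the Reward Lies

For a vertex set $A$, let
$$U(A)=\max\{R(A+H): H\text{ hangs from }A,\ \ell(H)\le4\}.$$
The function $U$ is monotone and subadditive. The maximum is attained by vertex-disjoint trees, one containing each vertex of $A$. For a path $\sigma=(u_0,\dots,u_t)$, write $f_i=(u_{i-1},u_i)$ and $\sigma_i=(u_0,\dots,u_i)$.

For $z\ge0$, let $\Psi(u,z)$ be the largest quantity of any of the following three types.

1. $e^{-h(Q)}U(\{v\})$, where $Q$ is a path from $u$ to $v$ with $\mu(Q)\le K$.
2. $\sum_{i=0}^{k}e^{-h(\sigma_i)}R(T_i)$, where $\sigma$ is a tight path from $u$, $k\le t$, and $T_0,\dots,T_k$ are vertex-disjoint trees of total length at most $4$ with $u_i\in T_i$.
3. $\sum_{i=1}^{t}e^{-h(\sigma_{i-1})}\Pr[a<C(f_i)\le z]\,U(\sigma_{i-1})$, where $\sigma$ is a tight path from $u$.

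In type 1, rewards are collected at the end of a path. In type 2, they are collected along the way. In type 3, they are passed by, and are collected only after a large but affordable cost occurs.

Let $(S_j,b_j)$ be the state of the truncated strategy after $j-1$ epochs. Put $\Psi_j=\max_{u\in S_j}\Psi(u,b_j)$ if this state is reached and $b_j\ge0$, and $\Psi_j=0$ otherwise.

**Lemma 7.** *The expected gain of the truncated strategy is $O(K^3D)\sum_{j=1}^{D+1}\mathbb E[\Psi_j]$.*

*Proof.* The body of epoch $j$ contains an initial segment $\sigma^{(j)}$ of its spine, possibly a single vertex. Let $Z_j=U(\sigma^{(j)})$ if the epoch takes place and ends within the budget, and $Z_j=0$ otherwise. Put $\Gamma=\sum_j(\Psi_j+Z_j)$, and let $J$ be the last epoch.

*Earlier epochs.* We claim that every $H$ hanging from $S_J$ with $\ell(H)<2$ satisfies
$$R(S_J+H)=O(KD)\,\Gamma.\tag{4}$$
From the explored tree on $S_J$, delete the spine edges and the last edge of every epoch. By (3), the remaining forest has length at most $2KD$. The top of each component is $r$, or the vertex explored by the last probe of an epoch, or a vertex explored by a spine edge.

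Group the components accordingly into at most $2D$ forests. Each hangs from a set $A$ that is a single vertex of $S_J$ or some $\sigma^{(j)}$ with $j<J$. In each forest, contract $A$ and apply Lemma 3 with weights $\ell$. This covers $S_J$ by $O(KD)$ sets $A'+H'$, where $A'$ is again of one of these two forms and $\ell(H')<2$. Each such $A'$ has $U(A')\le\Gamma$. Adding every component of $H$ to a covering set that it meets keeps the lengths below $4$. This proves (4).

*The last epoch.* In every epoch $j$, after the first stage, contract $S_j$ together with the spine and apply Lemma 3 to the side forest with weights $\ell$. This gives at most $2K+1$ pieces. A piece containing the contracted root splits into a part hanging from $S_j$ and a part hanging from the spine.

Let $X_j$ be the reward that the body explores on the spine, in the parts hanging from the spine, and in the pieces that avoid the root. The body explores a vertex only if all costs on its path from $S_j$ are small. By (1), each piece contributes to the conditional expectation of $X_j$ at most a constant times a quantity of type 1 or 2. Hence $\mathbb E[X_j]=O(K)\,\mathbb E[\Psi_j]$.

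The set $S_J$ and the parts hanging from it are bounded by (4). If the last probe of the run gains a reward, that reward is at most $\Psi_{J+1}\le\Gamma$. So the total gain is at most
$$O(K^2D)\,\Gamma+\sum_jX_j .$$

*Bounding $Z_j$.* It remains to show that $\mathbb E[Z_j]=O(K)\,\mathbb E[\Psi_j]$. Condition on the history and on the first stage of epoch $j$. Let $\sigma$ be its spine and $F$ its side forest. By type 2, we have $e^{-h(\sigma_i)}U(\sigma_i)\le\Psi_j$ for every $i$. The epoch can end within the budget in three ways.

- It ends at a spine edge $f_i$, with a cost in $(a,b_j]$. Then $Z_j=U(\sigma_{i-1})$. By (1) and type 3, these events contribute $O(\Psi_j)$ in total.
- It ends at an edge $f\in F$ with a large cost. Let $\sigma_i$ be the part of the spine listed before $f$. Since $1-p(f)\le h(f)$, this event has probability $O(e^{-h(\sigma_i)}h(f))$, and on it $Z_j\le U(\sigma_i)$. As $h(F)\le K$, these events contribute $O(K\Psi_j)$.
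- It ends at $e_m$. This has probability $O(e^{-h(\sigma)})$ and contributes $O(\Psi_j)$. ∎

## 4 General Graphs

We now construct a dynamic program whose value dominates $\Psi$ up to a factor $O(K^2)$, given $\Delta/2$ extra budget. We use one external result.

*Orienteering* (Blum et al. [4], with the usual rounding of rewards). Given an undirected graph with nonnegative lengths and rewards, a start vertex and a length bound, one can find in polynomial time a walk from that vertex, within the bound, whose reward is at least an absolute constant fraction of the best such walk's reward.

### 4.1 A Menu of Routes

Let $\tau=(u_0,\dots,u_k)$ be a subpath of a tight path $\sigma$. Let $T_0,\dots,T_k$ be vertex-disjoint trees of total length at most $4$, with $u_i\in T_i$. Partition the vertices of $\tau$ greedily into maximal subpaths of length at most $1$, called *blocks*. A block together with the edge that follows it has length greater than $1$.

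A *cluster* is a subpath of a block together with the trees $T_i$ of its vertices. Its *station* is the first vertex of the subpath. A cluster is a tree of length at most $5$.

**Lemma 8.** *The blocks and their trees can be partitioned into clusters of total length at most $4K+8$ with the following property. Within each block, the distances from the first vertex of the block to the vertices of successive clusters lie in disjoint, increasing intervals.*

*Proof.* The *excess* of a block is its length minus the distance between its endpoints. We first show that the total excess is at most $2K$.

In $\sigma$, replace the blocks one at a time by shortest paths. A replacement does not increase the length, and it increases the size by at most $1$. Suppose the size exceeds $2K$ at some point. At the first such point it is at most $3K$, and the hazard is less than $\ell(\sigma)-2K\le h(\sigma)-K$. This contradicts tightness. So the final walk has size at most $2K$. By tightness, its length is at least $h(\sigma)-K\ge\ell(\sigma)-2K$, as required.

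Now fix a block with excess $x$ whose trees have total length $y$. Let $\phi$ denote distance from its first vertex. Then $x$ is the sum, over the edges of the block, of the nonnegative terms
$$\ell(f_i)-\big(\phi(u_i)-\phi(u_{i-1})\big).$$
Take the union of the intervals $[\min_{T_i}\phi,\max_{T_i}\phi]$, and of the intervals $[\phi(u_i),\phi(u_{i-1})]$ for the edges of the block along which $\phi$ does not increase. This union has measure at most $x+y$.

The block passes from one component of the union to another only in the increasing direction. So the vertices $u_i$ with $\phi(u_i)$ in a given component are consecutive, and they define a cluster. The subpath of this cluster has length at most the measure of the component plus its own terms of $x$. Hence the clusters of the block have total length at most $(x+y)+x+y$. Summing over the blocks gives $4K+8$. ∎

Since each cluster has length at most $5$, the clusters can be divided into $O(K)$ *groups*, each of total length at most $10$.

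**Routes.** A *route* consists of a main walk and some *excursions*, all using edges of finite length. The main walk is divided into consecutive *sections*. Every section except the first and the last has length greater than $1$. Each section is labeled with a vertex $x$, its *anchor*.

An excursion of a section is specified by a position on the section, a multiple $\lambda\ge0$ of $1/n$, and an interval whose endpoints are distances from $x$ to vertices. Within a section, the excursions are listed in order of position, and their intervals must be disjoint and increasing. The excursion itself is the walk returned by the orienteering algorithm from that position with length bound $2\lambda$, when only vertices whose distance from $x$ lies in the interval keep their rewards. Its *credit* is this restricted reward.

The credit of a route $I$ is the sum of the credits of its excursions. Its *reward* $R(I)$ is the reward of the union of its excursions. The credit may exceed the reward, because different sections may count the same vertex.

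Consider a pair of endpoints, a hazard and a size at most $K$ for the main walk, and a value at most $10$ for the sum of the parameters $\lambda$. For each such choice, the *menu* contains a route of maximum credit, if any route exists.

The menu is computable in polynomial time. The three totals are multiples of $1/n$, the main walk has at most $nK$ edges, and finite hazards are polynomially bounded in the input length. A route is built by appending an edge, appending an excursion, or opening a section. It suffices to remember the current vertex and anchor, the right end of the last interval, the length of the current section, whether it is the first section, and the three totals. Maximizing the credit is thus a longest path problem in an acyclic graph of polynomial size.

**Lemma 9.** *Let $\mathcal W$ be a set of clusters from Lemma 8, of total length $\lambda\le10$, whose stations lie on a subpath $\tau'$ of $\tau$. The menu contains a route $I$ whose main walk has the same endpoints, hazard and size as $\tau'$, whose excursions have total length at most $2\lambda$, and for which $R(I)=\Omega(R(\mathcal W)/K)$.*

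*Proof.* Take $\tau'$ as a main walk. Use one section for each block that it meets, with the first vertex of the block as the anchor. For each $W\in\mathcal W$, take an excursion at its station with parameter $\ell(W)$ and with the interval of distances spanned by $W$. An Euler tour of $W$ has length $2\ell(W)$, so this route has credit $\Omega(R(\mathcal W))$. The menu route $I$ with the same endpoints and totals has at least as much credit.

It remains to show that $I$ credits each vertex $v$ only $O(K)$ times. It does so at most once per section. Suppose two excursions visit $v$, and let $Q$ be the part of the main walk between their positions. These positions are also joined, through $v$, by a walk of length at most $20$. Here we use that the graph is undirected.

In $\sigma$, replace $\tau'$ by the main walk of $I$, and then replace $Q$ by this shortcut. The result has size at most $K+20\le3K$ and hazard at most $h(\sigma)-h(Q)+20$. Tightness gives $h(Q)\le K+20$, and hence $\ell(Q)\le2K+20$. So $v$ is credited in at most $2K+22$ sections. ∎

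### 4.2 Adaptive Algorithm

The strategy keeps a current vertex, the remaining budget, at most one *stored* route, and a *secured value* $g$, initially $0$. It may stop or take one of three actions.

- **Step.** Step along an edge from the current vertex to a new current vertex.
- **Travel.** Step along the main walk of a menu route that starts at the current vertex, and store this route.
- **Collect.** Step along the excursions of the stored route $I$, and set $g\leftarrow\max\{g,R(I)\}$. The current vertex does not change.

An action that exceeds the budget ends the process and leaves $g$ unchanged. The payoff is the final value of $g$. Collecting is legal because the main walk of a stored route has been explored. The true gain of the exploration is always at least $g$.

Let $\mathrm{Val}_j(v,z)$ be the optimal expected payoff from vertex $v$ with budget $z$, at most $j$ actions, no stored route and $g=0$. Set it to $0$ for $z<0$. For $j\le4n$ and $z\le B'$ there are polynomially many states, since the costs are integers and $g$ is $0$ or the reward of a menu route. The cost distribution of an action is a convolution of polynomially many edge distributions. Backward induction therefore computes the values and an optimal policy in polynomial time. This policy is optimal among all history-dependent plans that use these actions.

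```
Input: an instance and ε
Round the costs as in Section 2, so that B = 2n/ε and B' = B + n
for b = B, ..., B' − 1 do
    Δ ← (B' − b)/2
    Compute K, a, the edge weights and the menu for (b, Δ)
    Compute Val_{4n}(r, B') and a policy attaining it
end
return the policy of largest value
```
**Algorithm Explore:** an adaptive strategy for undirected graphs.

**Lemma 10.** *For every vertex $u$ and every $z\ge0$, we have $\Psi(u,z)=O(K^2)\,\mathrm{Val}_{3n}(u,z+\Delta/2)$.*

*Proof.* For each of the three types we give a plan with at most $3n$ actions. Since $2a(K+20)\le\Delta/2$, Lemma 2 implies the following.

> (∗) Fix a walk $Q$ of size at most $K$ and excursions of total length at most $20$. With probability $\Omega(e^{-h(Q)})$, all their costs are small and sum to at most $\Delta/2$.

*Type 1.* Apply Lemma 8 to the one-vertex path $(v)$ and a tree attaining $U(\{v\})$. Lemma 9, applied to the best group, gives a route at $v$ with a trivial main walk and reward $\Omega(U(\{v\})/K^2)$. Step along $Q$, store this route and collect it. The claim follows from (∗).

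For the other two types we use a doubling sequence. Given nondecreasing nonnegative numbers $q_0,q_1,\dots$, put $i_0=0$. Let $i_{j+1}$ be the first index $i$ with $q_i>2q_{i_j}$, as long as one exists. Let $\tau_0=(u_0)$, and for $j\ge1$ let $\tau_j$ be the subpath of $\sigma$ from $u_{i_{j-1}}$ to $u_{i_j}$.

*Type 2.* Apply Lemma 8 to $\sigma_k$ and its trees. Moving the reward of each cluster to its station does not decrease the type 2 sum. Keep the group that contributes most to the resulting sum, at a loss of $O(K)$. Let $q_i$ be the reward of its clusters with stations in $\sigma_i$, and let $q_{-1}=0$. The contribution of the group is
$$\sum_ie^{-h(\sigma_i)}(q_i-q_{i-1})\le2\sum_je^{-h(\sigma_{i_j})}q_{i_j}.\tag{5}$$

Assign each cluster of the group to the first $\tau_j$ that contains its station. The clusters assigned to $\tau_j$ have reward at least $q_{i_j}/2$. Lemma 9 gives a route $I_j$ for $\tau_j$ with reward $\Omega(q_{i_j}/K)$. The excursions of all these routes together have length at most $20$.

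Travel and collect $I_0,I_1,\dots$ in turn. By (∗), route $I_j$ is collected within the budget with probability $\Omega(e^{-h(\sigma_{i_j})})$. The numbers $q_{i_j}$ at least double, so the largest one among the collected routes is at least half their sum. The expected payoff is therefore $\Omega(1/K)$ times the right side of (5).

*Type 3.* Put $q_i=U(\sigma_i)$. Subadditivity gives $U(\tau_j)\ge q_{i_j}/2$. Apply Lemma 8 to $\tau_j$ and trees attaining $U(\tau_j)$, and apply Lemma 9 to the best group. This gives a route $I_j$ for $\tau_j$ with reward $\Omega(q_{i_j}/K^2)$ and excursions of total length at most $20$.

Assign the edge $f_i$ to the largest $j$ with $i_j\le i-1$. Then $U(\sigma_{i-1})\le2q_{i_j}$, and $f_i$ lies on $\tau_{j+1}$, or after $\tau_j$ if $\tau_j$ is the last subpath. Choose a parity of $j$ whose edges account for at least half of the type 3 sum.

Move along $\sigma$, traveling $I_j$ in place of $\tau_j$ for each $j$ of this parity, and taking single steps elsewhere. When a single step first has a large cost, collect the stored route, if there is one, and stop.

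Suppose $f_i$ is assigned to an index $j$ of the chosen parity. Then $f_i$ is taken as a single step while $I_j$ is stored. Consider the event that $f_i$ has a cost in $(a,z]$, and that all earlier steps and the excursions of $I_j$ have small costs summing to at most $\Delta/2$. By (∗) and independence, its probability is
$$\Omega\big(e^{-h(\sigma_{i-1})}\big)\Pr[a<C(f_i)\le z].$$
On this event the budget $z+\Delta/2$ suffices, and the payoff is $\Omega(U(\sigma_{i-1})/K^2)$. The events for different $i$ are disjoint, since each identifies the first large cost. Summing over them proves the claim. ∎

### 4.3 Putting Things Together

**Theorem 11.** *For every undirected instance and every $\epsilon\in(0,1]$, Algorithm Explore computes an $(O(\epsilon^{-4}),1+\epsilon)$-approximate adaptive strategy in time polynomial in the input length and $1/\epsilon$.*

*Proof.* We have already checked the budget and the running time. Let $\mathrm{ALG}$ be the value of the returned policy.

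Fix one iteration, with parameters $b$ and $\Delta$. Note that $L\ge4/\epsilon\ge4$ and $b+\Delta\le B'$. The functions $N_j=\mathrm{Val}_{3n+j}$ satisfy the hypotheses of Lemma 4. Apply that lemma to the truncated strategy stopped after $j-1$ epochs. Together with Lemma 10, it gives
$$\mathbb E[\Psi_j]=O(K^2L)\,\mathrm{Val}_{4n}(r,b+\Delta)=O(K^2L)\,\mathrm{ALG}.$$
By Lemma 7, the truncated strategy gains $O(K^5D^2L)\,\mathrm{ALG}$. We have $K^5D^2L=O(K^7L^3)=O(L^4)$. Lemma 6 now yields
$$\mathrm{OPT}(b)\le O(L^4)\,\mathrm{ALG}+\tfrac1{32}\,\mathrm{OPT}(b+\Delta).\tag{6}$$

Choose $b\in\{B,\dots,B'-1\}$ to maximize $(B'-b)^4\,\mathrm{OPT}(b)$. The integer $b^+=\lfloor b+\Delta\rfloor$ lies in the same range and satisfies $B'-b^+\ge\Delta=(B'-b)/2$. Since the costs are integers,
$$\mathrm{OPT}(b+\Delta)=\mathrm{OPT}(b^+)\le16\,\mathrm{OPT}(b).$$
So (6) gives $\mathrm{OPT}(b)=O\big((b/\Delta)^4\big)\,\mathrm{ALG}$. Using the choice of $b$ once more, and $b\le3n/\epsilon$, we obtain
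$$\mathrm{OPT}(B)\le\Big(\frac{2\Delta}{n}\Big)^4\mathrm{OPT}(b)=O\big((b/n)^4\big)\,\mathrm{ALG}=O(\epsilon^{-4})\,\mathrm{ALG}.\qquad∎$$

## 5 Exploration Without Augmentation

In the *group Steiner tree* problem on trees, we are given a rooted tree with nonnegative edge weights $w$ and $k$ vertex sets called groups. The goal is a minimum-weight subtree that contains the root and meets every group.

Halperin and Krauthgamer [11] prove that for every fixed $\delta>0$, this problem has no polynomial-time $\log^{2-\delta}N$-approximation, where $N$ is the input size, unless NP has quasi-polynomial Las Vegas algorithms. Their proof is a reduction, so a bounded-error randomized algorithm with this ratio would imply $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

Rewards in our problem are additive, whereas a group should count only once. We use the exact budget to allow a single attempt per group.

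**Theorem 12.** *Fix $\delta\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time strategy is $(\log^{1-\delta}n,\,1)$-approximate, or even $(\log^{1-\delta}n,\,1+2^{-n^\delta})$-approximate. This holds on trees with rewards in $\{0,1\}$ in which each edge cost takes at most two integer values, written in binary.*

*Proof.* Take a group Steiner instance with positive optimum. By trying polynomially many scalings, assume that the optimum lies in $[1/2,1]$. Delete all edges of weight greater than $1$, together with the subtrees below them. Set $B=2^{k+1}$ and build the following instance.

- An original edge $e$ costs $B+1$ with probability $w(e)/2$, and $0$ otherwise.
- For every $j\in\{1,\dots,k\}$ and every vertex $v$ of group $j$, attach a new path of two edges to $v$. The first edge, a *$j$-gate*, costs $0$ with probability $1/k$, and $2^j$ otherwise. The second always costs $B-2^j+1$, and it leads to a leaf of reward $1$.

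All other rewards are $0$. Pad the instance with leaves of cost $B+1$ and reward $0$ until $n^\delta>k+1$. Then $n$ is polynomial in $N$, and $(1+2^{-n^\delta})B<B+1$, so the augmentation has no effect.

*The optimum is at least $0.3$.* First probe an optimal group Steiner tree. All its edges cost $0$ with probability at least $1/2$. Then probe one $j$-gate for $j=1,2,\dots,k$, until some gate costs $0$, and probe the edge behind that gate. If this happens at $j$, the total cost is
$$\sum_{1\le i<j}2^i+B-2^j+1\le B .$$
The expected gain is at least $\frac12\big(1-(1-1/k)^k\big)>0.3$.

*A good strategy yields a light tree meeting many groups.* Simulate a strategy with ratio $\alpha$, and let $H$ be the rooted subtree of original edges that it probes. At most one probe has cost $B+1$, since that ends the run. Hence $\mathbb E[w(H)]/2\le1$.

Any two reward edges together cost more than $B$, so at most one reward is gained. Gaining a reward behind a $j$-gate leaves at most $2^j-1$ for all other probes. In particular, the first $j$-gate probed must have cost $0$. Given the history before that probe, this has probability $1/k$. Therefore
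$$\frac{0.3}{\alpha}\le\mathbb E[\text{gain}]\le\frac1k\sum_j\Pr[\text{some $j$-gate is probed}]\le\frac1k\,\mathbb E[\text{number of groups met by }H].$$

*Covering all groups.* Remove the groups met by $H$ and repeat the construction with the remaining groups, keeping the same scaling. The optimum for these groups is still at most $1$. In every round the ratio is at most some $\alpha=O(\log^{1-\delta}N)$.

After $t=\lceil4\alpha\ln(4k)\rceil$ rounds, the expected number of remaining groups is at most $k(1-0.3/\alpha)^t\le1/4$. The union of the trees has expected weight at most $2t$. With probability at least $1/2$, it meets every group and has weight at most $8t$. This is a randomized $O(\log^{2-\delta}N)$-approximation, and the result of [11], applied with $\delta/2$, completes the proof. ∎

## 6 Examples

The first example explains why the strategy in Theorem 11 has to be adaptive.

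**Example 13.** Let $B=1$. Take a path $r=v_0,v_1,\dots,v_k$ whose edges cost $0$ or $1/2$ with equal probability. For each $i\ge1$, attach to $v_i$ a leaf of cost $1/2$ and reward $2^i/(i+1)$.

An adaptive strategy follows the path until the first nonzero cost and then probes the leaf there. It gains $\sum_i1/(i+1)=\Omega(\log k)$. A list with budget less than $3/2$ can gain only its first two leaves. It gains leaf $i$ only if at most one of the first $i$ path edges has nonzero cost, which has probability $(i+1)2^{-i}$. Its expected gain is thus at most $2$.

The second example shows that the factor $1/\epsilon$ in Corollary 5 cannot be improved by a walk in a directed graph.

**Example 14.** Let $B=1$, $\epsilon\le1/3$ and $k=\lfloor1/(3\epsilon)\rfloor$. Take a directed path $r=v_0,\dots,v_k$ whose $i$-th arc costs $0$ or $1-2\epsilon i$ with equal probability. For each $i\ge1$, add an arc from $v_{i-1}$ to the target that costs $2\epsilon i$ with probability $2^{i-k}$, and $3$ otherwise.

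An exploration follows the path until the first nonzero cost, say on arc $i$, and then probes the arc from $v_{i-1}$ to the target. It succeeds with probability $k2^{-k}$. A walk with budget $1+\epsilon$ cannot afford any later arc to the target after a nonzero cost. Its only choice is therefore where to leave the path, and every choice succeeds with probability $2^{1-k}$. The ratio is $k/2=\Omega(1/\epsilon)$.

## References

1. Anagnostopoulos, A., Cohen, I.R., Leonardi, S., Łącki, J.: Stochastic graph exploration. In: ICALP 2019. LIPIcs, vol. 132, pp. 136:1–136:14 (2019)
2. Bansal, N., Nagarajan, V.: On the adaptivity gap of stochastic orienteering. In: IPCO 2014. LNCS, vol. 8494, pp. 114–125 (2014)
3. Bhalgat, A., Goel, A., Khanna, S.: Improved approximation results for stochastic knapsack problems. In: SODA 2011, pp. 1647–1665 (2011)
4. Blum, A., Chawla, S., Karger, D.R., Lane, T., Meyerson, A., Minkoff, M.: Approximation algorithms for orienteering and discounted-reward TSP. SIAM J. Comput. **37**(2), 653–670 (2007)
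5. Cohen, I.R.: Stochastic graph exploration with limited resources. In: WAOA 2022. LNCS, Springer (2022)
6. Dean, B.C., Goemans, M.X., Vondrák, J.: Approximating the stochastic knapsack problem: the benefit of adaptivity. Math. Oper. Res. **33**(4), 945–964 (2008)
7. Fan, Y.Y., Kalaba, R.E., Moore, J.E.: Arriving on time. J. Optim. Theory Appl. **127**(3), 497–513 (2005)
8. Gupta, A., Krishnaswamy, R., Nagarajan, V., Ravi, R.: Running errands in time: approximation algorithms for stochastic orienteering. Math. Oper. Res. **40**(1), 56–79 (2015)
9. Gupta, A., Nagarajan, V., Ravi, R.: Approximation algorithms for optimal decision trees and adaptive TSP problems. arXiv:1003.0722 (2010)
10. Gupta, A., Nagarajan, V., Singla, S.: Adaptivity gaps for stochastic probing: submodular and XOS functions. In: SODA 2017. arXiv:1608.00673
11. Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: STOC 2003, pp. 585–594 (2003)
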